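# The Regret of Constant-Step Hedge in Zero-Sum Games: Sampling, Switching, and Reversible Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two players who repeatedly play a zero-sum game using Hedge with a constant step size, each responding to the action that the other actually samples. For several deterministic rules with a constant step size, self-play is known to have regret $O(\sqrt T)$ in special classes of games. We show that this rate fails for sampled Hedge in general games. For every $\varepsilon>0$ we construct one finite game in which, for all constant step sizes and from uniform initial weights, both players have expected regret $\Omega(T^{4/7-\varepsilon})$. From suitable initial weights the same bound holds along the trajectory with probability arbitrarily close to one. The proof makes the players execute a reversible program that remains accurate under their own sampling noise.

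## 1 Introduction

Hedge is among the most widely used algorithms in online learning, and running it against itself is a standard way to solve zero-sum games [10]. Its worst-case regret bound of $O(\sqrt T)$ requires a step size of order $1/\sqrt T$. Self-play, however, can be much better than the worst case. Bailey and Piliouras [4] showed that online gradient descent has regret $O(\sqrt T)$ in $2\times2$ zero-sum games with any constant step size, and conjectured that this behavior extends to larger games. Bailey, Nagarajan and Piliouras [3] then studied constant-step Hedge with sampled actions, showed that it concentrates on pure strategies, and examined its regret numerically.

The analogous conjecture for fictitious play, due to Karlin, is false [9, 14]. But its counterexamples rely on exact relations between cumulative payoffs, which random sampling does not preserve. One could therefore hope that sampling restores the square-root rate. We address the following question:

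> *Does Hedge with a constant step size and **sampled** actions have regret $\tilde O(\sqrt T)$ in every fixed zero-sum game?*

We answer it in the negative. Our contributions are as follows.

1. We construct games in which both players have regret $\Omega(T^\alpha)$, with $\alpha$ arbitrarily close to $4/7$. The game depends on neither the horizon nor the step sizes.
2. In these games the empirical strategies have expected duality gap $\Omega(T^{\alpha-1})$. Thus Karlin's rate also fails for this randomized form of fictitious play.
3. We show how sampled Hedge in a zero-sum game can apply a prescribed circuit to integer registers, with errors that have conditional mean exactly zero.

Regret accumulates when a player's leading action changes. In matching pennies each such switch widens the orbit and so postpones the next switch, which leaves about $\sqrt T$ switches by time $T$. Our game contains a copy of matching pennies, together with a program that repeatedly narrows its orbit again.

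Section 2 reviews related work and Section 3 gives the setting. Section 4 states the results and sketches the construction, and Section 5 concludes. The construction is carried out in full in the appendices.

## 2 Related Work

**Constant step sizes in zero-sum games.** The bound of [4] was extended to weighted rock-paper-scissors games, for large step sizes and symmetric play, by Lazarsfeld et al. [12]. Both works use expected payoffs. Our model is the Markov chain studied in [3] and in [8], where the focus is the limiting behavior of the strategies. Cauvin et al. [7] treat related continuous-time dynamics with noise. To our knowledge, no zero-sum game was known in which the regret of this chain exceeds $\sqrt T$ by a polynomial factor.

**Rates of fictitious play.** Daskalakis and Pan [9] refuted Karlin's $O(T^{-1/2})$ rate under adversarial tie-breaking. Abernethy et al. [1] proved it for diagonal games with lexicographic tie-breaking. The closest work to ours is Wang's deterministic $\Omega(T^{-1/3})$ example [14], which needs no adversarial tie-breaking. We share with it the ideas of returning repeatedly to a small cyclic subgame and of using extra actions to set the initial scores. The additional difficulty here is that every switch injects fresh noise.

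**Games and computation.** Ostrovski and van Strien [13] describe zero-sum best-response dynamics as piecewise linear Hamiltonian flows, which explains why our gates are symplectic. Andrade et al. [2] embed Turing machines in noiseless replicator dynamics for general matrix games. Our program uses Bennett's method of uncomputation [5] and the commutator trick of Ben-Or and Cleve [6] for computing with registers whose initial contents are unknown.

## 3 Setting

In round $t=0,1,\dots$ the row and column players choose actions $a_t$ and $b_t$, and receive $A_{a_tb_t}$ and $-A_{a_tb_t}$. They keep *scores*

$$Y_{t+1}(a)=Y_t(a)+A_{ab_t},\qquad Z_{t+1}(b)=Z_t(b)-A_{a_tb}.$$

Under **sampled Hedge** with step sizes $\eta_1,\eta_2>0$, the actions $a_t$ and $b_t$ are drawn independently with probabilities proportional to $e^{\eta_1Y_t(a)}$ and $e^{\eta_2Z_t(b)}$. The *uniform start* is $Y_0=Z_0=0$. The row player's regret is

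$$\mathrm{Reg}_1(T)=\max_a\sum_{t<T}(A_{ab_t}-A_{a_tb_t}),$$

and $\mathrm{Reg}_2$ is defined likewise for the column player.

## 4 Theoretical Results

**Theorem 1 (Regret).** *Let $k\ge1$ be an integer and let $\alpha=\frac{4k+19}{7k+38}$. There is a finite matrix $A$ with rational entries in $[-1,1]$ such that the following hold for all $\eta_1,\eta_2>0$.*

1. *From the uniform start, $\mathbb E\,\mathrm{Reg}_i(T)=\Omega(T^\alpha)$ for $i=1,2$, and with positive probability*
$$\liminf_{T\to\infty}T^{-\alpha}\min\{\mathrm{Reg}_1(T),\mathrm{Reg}_2(T)\}>0.\tag{1}$$
2. *For every $\varepsilon>0$ there are initial scores from which (1) has probability at least $1-\varepsilon$.*

Note that $\alpha>1/2$ for every $k$, and that $\alpha\to4/7$ as $k\to\infty$. The duality gap of the empirical strategies equals $(\mathrm{Reg}_1+\mathrm{Reg}_2)/T$, which gives the following corollary.

**Corollary 2.** *For every $\varepsilon>0$ there is a game in which, for all step sizes and from the uniform start, the empirical strategies have expected duality gap $\Omega(T^{-3/7-\varepsilon})$.*

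Rescaling $A$ amounts to rescaling the step sizes, so from now on we ignore the normalization of its entries.

### 4.1 Regret and Switching

Call a round *contested* for a player if some action has score within 1 of a top-scoring action, and the payoffs of these two actions in that round differ by 2. The appendices prove the following.

**Proposition 3 (Many Contested Rounds).** *For each $k$ there is a rational game with the following property. For all $\eta_1,\eta_2,\varepsilon>0$, there are constants $c,T_1>0$ and a finite sequence of opening moves such that, conditionally on this opening and with probability at least $1-\varepsilon$, each player has at least $cT^\alpha$ contested rounds before every time $T\ge T_1$.*

*Proof of Theorem 1.* Let $\pi_t$ be the row player's mixed action and set

$$G_t=\frac1{\eta_1}\log\sum_a\pi_t(a)e^{\eta_1A_{ab_t}}-\sum_a\pi_t(a)A_{ab_t}.$$

Jensen's inequality gives $G_t\ge0$. In a contested round, two actions with different payoffs have probabilities bounded below, so $G_t$ is at least a positive constant.

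The logarithmic terms telescope to $\eta_1^{-1}\log\sum_a\pi_0(a)\exp(\eta_1\sum_{t<T}A_{ab_t})$, which is at most $\max_a\sum_{t<T}A_{ab_t}$. Hence

$$\mathrm{Reg}_1(T)\ge\sum_{t<T}G_t+\sum_{t<T}\Big(\sum_a\pi_t(a)A_{ab_t}-A_{a_tb_t}\Big).$$

The last sum is a martingale with bounded increments. It has mean zero and is $O(\sqrt{T\log T})$ almost surely. The same argument applies to the column player.

Every finite opening has positive probability, so Proposition 3 gives part 1. Starting from the scores reached after the opening gives part 2. ∎

### 4.2 Proof Sketch of Proposition 3

The game is built around a slow cycle of actions, the *clock*, one traversal of which is a *lap*. Additional actions become leaders briefly near some of the clock's switches, and playing them applies gates to integer registers. One gate, the *rotor*, runs matching pennies for $N$ turns at radius $r$. This creates order $N$ contested rounds and increases $r$ by $4N$ on average.

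We write $r=2\delta+\rho$ and negate $\rho$ after each run, so that two consecutive runs restore the radius. They also shear other registers, which the program undoes by a separate calculation. The whole routine then has the identity as its mean map, so noise accumulates only diffusively.

Suppose that $E$ switches have occurred, and ignore small powers of $E$. A lap then takes about $E$ rounds, and a run must fit inside it, so we need $Nr\ll E$. The accumulated error in the rotor's phase is about $N\sqrt E$, which must be small compared with $r$. These two conditions permit $N\approx E^{1/4}$. We get $dE/dT\approx N/E=E^{-3/4}$, and hence $E\approx T^{4/7}$.

## 5 Conclusion

We showed that sampling does not give constant-step Hedge a square-root regret bound in zero-sum games. Our games are large and highly structured, and the probability of slow behavior that we guarantee from the uniform start is very small. We do not know whether $4/7$ is the worst possible exponent. It would be interesting to determine the rate in generic games, and in Hedge with expected payoffs, which our argument does not cover.

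## References

1. J. Abernethy, K. Lai, A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. SODA 2021.
2. G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. EC 2023.
3. J. Bailey, S. G. Nagarajan, G. Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134.
4. J. Bailey, G. Piliouras. Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes. NeurIPS 2019.
5. C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
6. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
7. P.-L. Cauvin, D. Legacci, P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286.
8. M. d'Andrea, F. Gensbittel, J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676.
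9. C. Daskalakis, Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. FOCS 2014.
10. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
11. L. K. Hua, I. Reiner. On the generators of the symplectic modular group. *Trans. AMS*, 1949.
12. J. Lazarsfeld, G. Piliouras, R. Sim, A. Wibisono. Fast and furious symmetric learning in zero-sum games: gradient descent as fictitious play. COLT 2025.
13. G. Ostrovski, S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games. *Regul. Chaotic Dyn.*, 2011.
14. Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv preprint, 2025.

---

Appendix A turns a circuit into a game, and Appendix B analyzes the clock. Appendix C turns a program into a circuit, and Appendix D gives the program. Appendix E proves Proposition 3.

## A From Circuits to Games

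### A.1 The game

There are $D$ *registers*, with positions $q\in\mathbb Z^D$ and momenta $p\in\mathbb Z^D$. There is also a clock vector $s\in\mathbb R^n$, indexed modulo $n$, where $n$ is a multiple of 10. Odd indices belong to the row player and even indices to the column player. Let $\Omega_{j,j-1}=2$ and $\Omega_{j,j+1}=-2$, with all other entries zero.

Each action $a$ has a probability vector $c_a$ on its owner's indices, a vector $g_a\in\mathbb Z^D$, and an offset $\kappa_a\in\mathbb Z$. Set

$$A_{ab}=c_a^\top\Omega c_b-\langle g_a,g_b\rangle .$$

When $(a,b)$ is played, we update $s\leftarrow s+\Omega(c_a+c_b)$, $p\leftarrow p+g_a$ and $q\leftarrow q-g_b$. This preserves the identities

$$Y(a)=\langle c_a,s\rangle+\langle g_a,q\rangle+\kappa_a,\qquad Z(b)=\langle c_b,s\rangle+\langle g_b,p\rangle+\kappa_b .\tag{2}$$

The opening will establish (2), up to a constant for each player, with $s$ having even integer entries.

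For each $j$ there is a *clock action* $j$, with $c=e_j$, $g=0$ and $\kappa=0$. At *site* $j$, action $j$ replaces action $j-2$ while the opponent plays $j-1$. Put $X=(s_j-s_{j-2})/4$, which then increases by 1 per round. Relative to their average, the old and new actions have scores $-2X$ and $2X$.

Gates are placed in order at sites divisible by 5 and of the appropriate parity. A gate at site $j$ uses fractional vectors $c$ only on the indices $j-2$ and $j$. The increments of $s_j-s_{j-2}$ involve only the opponent's indices $j-3$, $j-1$ and $j+1$, and these are never fractional when $5\mid j$. Therefore **$X\in\frac12\mathbb Z$ in every round, for every gate site.**

### A.2 Guided switches

Suppose that the opponent repeats one action, and that the score of $a'$ minus the score of $a$ is $\lambda(t-t^*)$ with $\lambda\ge1$. A *guided switch* with window $W$ plays $a$ when $t<t^*-W$ and $a'$ when $t>t^*+W$. In between, it draws from Hedge's distribution conditioned on $\{a,a'\}$.

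Let round $t$ occupy the interval $[t,t+1]$. After the window, the action counts equal those of an instantaneous switch at some time $t^*+\theta$. We call $\theta$ the *delay*.

**Lemma 4 (Exact Mean).** *We have $|\theta|\le W+1$. If $t^*\in\frac12\mathbb Z$, then the mean of $\theta$ given the past is $1/2$.*

*Proof.* Let $t_-$ and $t_+$ be the first and last rounds of the window. Then $t^*+\theta$ equals $t_-$ plus the number of plays of $a$ in the window, which gives the bound. If $t^*\in\frac12\mathbb Z$, the window is symmetric about $t^*$, and the probabilities of $a$ in mirrored rounds sum to 1. Hence $\mathbb E(t^*+\theta)=t_-+(t_+-t_-+1)/2=t^*+1/2$. ∎

For a function $V$ of the positions, write $S[V]$ for the shear $(q,p)\mapsto(q,p+\nabla V(q))$. The *mean map* of a gate is its effect on the registers when all delays equal $1/2$. Its effect on $s$ equals that of a direct switch from $j-2$ to $j$ at $X=\Theta$ for some $\Theta$, which we call the *clock delay*.

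### A.3 Kink gates and linear gates

Let $f(q)=\langle g,q\rangle+\kappa$ have integer coefficients. A **kink gate** adds one row action with data $(\frac12e_{j-2}+\frac12e_j,\,g,\,\kappa)$. Its relative score is $f$.

If $f\ll-W$, this action is skipped. If $f\gg W$, there are switches into it at $X=-f/2$ and out of it at $X=f/2$, with delays $\theta_1$ and $\theta_2$. Then

$$p\leftarrow p+(f+\theta_2-\theta_1)g,\qquad\Theta=(\theta_1+\theta_2)/2.\tag{3}$$

In both cases the mean map is $S[f_+^2/2]$, where $f_+=\max(f,0)$.

A **linear gate** adds this action and also the one with $-g$ and $-\kappa$. The four relative scores can be written as

$$-2X+z_1(2X+f)+z_2(2X-f),\qquad z_1,z_2\in\{0,1\}.$$

On these four actions Hedge therefore draws $z_1$ and $z_2$ independently. We guide each bit separately and allow the two windows to overlap. Then (3) holds for *every* value of $f$, and the mean map is $S[f^2/2]$.

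At an even site, with $f$ a function of $p$, the same construction has mean map $q\leftarrow q-f(p)g$.

### A.4 The rotor

The rotor uses two registers, with positions $K,u$ and momenta $p_K,v$. At an odd site $j$ we add two row actions $a_\pm$, with

$$c=\left(\tfrac12\mp\tfrac14\right)e_{j-2}+\left(\tfrac12\pm\tfrac14\right)e_j,\qquad g=e_K\pm e_u.$$

Their relative scores are $K\pm U$, where $U=X+u$. We also add a *twin* of the column action $j-1$, with $c=e_{j-1}$ and $g=2e_u$. Its score exceeds that of $j-1$ by $2v$. All three offsets are zero.

Thus $v$ moves at rate $\pm1$ under $a_\pm$, while $U$ moves at rate $1$ under $j-1$ and at rate $-1$ under the twin.

A *run of $N$ turns* has three parts:

1. The row player enters $a_-$ at $X=u-K$, with delay $\theta_{\rm in}$.
2. Switches $0,1,\dots,4N$ follow, with delays $\theta_i$. They alternate between the row player, at $U=0$, and the column player, at $v=0$.
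3. The row player leaves $a_+$ for action $j$ at $X=K+u'$, with delay $\theta_{\rm out}$.

Here primes denote final values. Define $r=K-2u-v$ and $r'=K+2u'-v'$.

**Lemma 5 (Rotor).** *Let $E_\pm=S[(K\pm u)^2/2+u^2/2]$. A run acts on the registers as $E_+\circ C\circ E_-$. The map $C$ fixes $K$, sends the register $(u,-r)$ to $(u',-r')$, and adds $\theta_{\rm out}-\theta_{\rm in}$ to $p_K$. When all delays equal $1/2$,*

$$r'=r+4N,\qquad u'=u-4N(r+2N).\tag{4}$$

*In general, each delay enters $r'$ with a fixed coefficient $O(1)$ and $u'$ with a fixed coefficient $O(N)$. Moreover,*

$$\Theta=(r'-r)/4+(\theta_{\rm in}+\theta_{\rm out})/2.\tag{5}$$

*Proof.* Put $R_i=r-\theta_{\rm in}+2\sum_{l\le i}\theta_l$. We claim that at switch $i$ the triggering coordinate has passed zero by $\theta_i$, and the other coordinate has magnitude $R_i-\theta_i$.

For $i=0$ this holds because $a_-$ has been played for $K-2u+\theta_0-\theta_{\rm in}$ rounds. Given the claim for $i$, the next interval has length $R_i-\theta_i+\theta_{i+1}$. During it the first coordinate reaches magnitude $R_i+\theta_{i+1}=R_{i+1}-\theta_{i+1}$, which proves the claim.

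On the last stretch $U-v=R_{4N}$, and at the exit $U=K+2u'+\theta_{\rm out}$. The twin is played in the intervals $i\equiv1,2\pmod4$. Hence

$$r'=R_{4N}-\theta_{\rm out},\qquad u'=u-2\sum_{\substack{i<4N\\ i\equiv1,2\ (4)}}(R_i-\theta_i+\theta_{i+1}).$$

This gives the bounds on the coefficients. With all delays equal to $1/2$ we have $R_i=r+i+1/2$, and (4) follows.

The momentum $p_K$ increases by the duration of the run, which is $2K+u'-u+\theta_{\rm out}-\theta_{\rm in}$. The map $E_-$ sends $v$ to $-r$ and adds $K-u$ to $p_K$. The map $E_+$ sends $-r'$ to $v'$ and adds $K+u'$ to $p_K$. This gives the factorization.

Finally, $\Theta$ is the midpoint of the entry and exit times minus $(v'-v)/4$. Since $v'-v=2(u+u')-(r'-r)$, we obtain (5). ∎

Every switch whose delay affects a register has $t^*\in\frac12\mathbb Z$, so Lemma 4 applies to it.

We use the rotor in two situations, for a quantity $\delta\gg NW$:

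$$\text{active: }\quad K-2u,\ \ K+2u',\ \ -v,\ \ -v'\ \text{ are all }(1+o(1))\delta;\tag{6}$$

$$\text{parked: }\quad -K,\ \ -v\ \text{ are }(1+o(1))\delta,\quad\text{and } u=o(\delta).\tag{7}$$

Under (7), the three added actions trail by $\Omega(\delta)$ and are skipped.

Under (6), every $R_i$ is $(2+o(1))\delta$, so consecutive switches are $\Omega(\delta)$ apart. The differences $(K+|U|)+2X$ and $2X-(K+|U|)$ both increase at rate at least 1. Hence the old clock action cannot return, and the new one cannot enter early.

In both situations, each action at this site that guided play excludes trails its owner's best action by at least $W$.

## B The Clock

Number the successive clock switches by $j\in\mathbb Z$. Let $t_j$ be the time of switch $j$, including its clock delay $\Theta_j$, and let $\tau_j=t_{j+1}-t_j$. In phase $j$, which is the interval $[t_j,t_{j+1}]$, the entries $s_j,s_{j+1}$ rise at rate 2 and the entries $s_{j-1},s_{j-2}$ fall at rate 2.

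Without delays there is a periodic orbit with $\tau_j\equiv\tau_*$. On it, at time $t_j$, we have $s_j=s_{j-2}=0$, $s_{j-1}=2\tau_*$, and all other entries equal to $-2\tau_*$. We take $\tau_*$ even, start midway through a phase of this orbit just before the first gate, and use the orbit as the history before the start.

**Lemma 6 (Stable Clock).**

1. *We have $\tau_j=\tau_*+\sum_{i\le j+1}h(j-i)\Theta_i$ for a bounded function $h$. For $l\ge1$,*
$$h(l)=\gamma+\sum_\omega c_\omega\omega^l,\qquad\gamma=\frac{2n}{3n-8},$$
*where the sum is finite, $|\omega|=1$ and $\omega^n\ne1$.*
2. *Suppose that the durations in the current and previous laps are $(1+o(1))\tau$ and the delays are $o(\tau)$. Then clock action $j$ trails its owner's best clock action by $\Omega(\tau)$, except within $\tau/10$ of the intervals $[t_j,t_{j+2}]$ in which it is played.*

*Proof.* Let $P_j=s_j(t_j)/2$, and let $H_j$ be the constant value of $(s_{j-1}+s_j)/2$ in phase $j$. Then

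$$H_{j+1}=H_j+2\Theta_{j+1}=P_j+P_{j+1}+\tau_j,\qquad P_{j+n}-P_j=\tau_j-\tau_{j+1}-\tau_{j+2}+\tau_{j+n-1}.$$

Computing $H_{j+n+1}-H_{j+1}$ in both ways gives

$$2\tau_{j+n}+\tau_{j+n-1}-\tau_{j+3}-2\tau_{j+2}=2\sum_{i=j+2}^{j+n+1}\Theta_i .$$

The transfer function from $\Theta$ to $\tau$ is therefore

$$\frac{2(1+z+\dots+z^{n-1})}{\chi(z)},\qquad\chi(z)=z^{n-3}(2z+1)-(z+2).$$

The function $z^{n-3}(2z+1)/(z+2)$ maps the unit circle to itself with winding number $n-2$. So the $n-2$ roots of $\chi$ are distinct and lie on the circle.

A root with $z^n=1$ satisfies $(z-1)(z+1)^3=0$. The root $-1$ cancels against the numerator because $n$ is even, and the residue at $1$ is $\gamma$. Partial fractions give part 1.

For part 2, the deficit of action $j$ is $o(\tau)$ at time $t_{j+2}$, and it grows at rate 4 in phase $j+2$. It then changes at the alternating rates $-2$ and $+2$, with jumps of size $o(\tau)$, so it stays above $(2-o(1))\tau$. It finally falls at rate 4 in phase $j+n-1$. ∎

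## C From Programs to Circuits

An assignment such as $q_a\mathrel{+}=q_b$ always means the *lift* $(q,p)\mapsto(\Phi q,\Phi^{-\top}p)$ of the corresponding linear map $\Phi$. Lifts respect composition. Applying the lift of $\Phi$, then $S[V]$, then the inverse lift gives $S[V\circ\Phi]$.

Let $\mathcal G$ be the group generated by $\mathrm{Sp}(2D,\mathbb Z)$ and the integer translations. We use the classical fact [11] that $\mathrm{Sp}(2D,\mathbb Z)$ is generated by the shears $p\leftarrow p+Bq$, with $B$ integer and symmetric, together with the quarter turns of single registers.

**Lemma 7.** *Every element of $\mathcal G$ is the mean map of a sequence of linear gates.*

*Proof.* On one register, the product of the gates $q\leftarrow q-p$ and $p\leftarrow p+q$ has order 6. So their inverses are available, and with them all of $\mathrm{SL}(2,\mathbb Z)$. From $S[(q_a\pm q_b)^2/2]$ and $S[(q_a\pm1)^2/2]$ we then obtain $S[\pm q_aq_b]$ and $S[\pm q_a]$. These maps and the quarter turns generate $\mathcal G$. ∎

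In particular, $S[-f_+^2/2]=S[(-f)_+^2/2]\circ S[-f^2/2]$ is available. For integer affine forms $\sigma,f$ of the positions with $|f|\le|\sigma|/2$, we have

$$2(\sigma+f)_+^2-(2\sigma+f)_+^2+2\sigma_+^2=f^2\,\mathbf 1\{\sigma>0\}.\tag{8}$$

Hence we can apply $S[\pm f^2/2]$ *conditionally* on $\sigma>0$, using only kink gates whose arguments have magnitude at least $|\sigma|/2$. Polarization gives conditional shears $S[\pm ff']$.

**Counters.** The *control registers* are a unit $\zeta$ and counters $q_c$, where $q_c\approx x_c\zeta$ stores the integer $x_c$. The remaining registers hold *data*, and include $\delta$ and a spare register $e$.

A state *encodes* $x$ if every $q_c-x_c\zeta$, every data position and every momentum is $o(\zeta)$. Its *frame coordinates* are obtained by the lift of $q_c\mapsto q_c-x_c\zeta$. On such states we have three operations.

1. **Changing a counter.** We can perform $x_c\leftarrow x_c\pm\mathbf 1\{\langle w,x\rangle\ge\beta\}$, for integers $w,\beta$ with $w_c=0$. Use $\sigma=10(2\langle w,q\rangle-(2\beta-1)\zeta)$. The map $q_c\mathrel{+}=\pm\zeta$ is a shear $S[\pm\zeta q_c]$ conjugated by a quarter turn of register $c$. Its arguments are therefore $\zeta$ and the small momentum $p_c$, so (8) applies. In frame coordinates this operation is the identity.
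2. **Changing data.** Conditionally on such a test, we can apply any fixed element of $\mathcal G$ to the data. Factor it into shears $S[\pm f^2/2]$ and their conjugates by quarter turns, and apply (8) to each factor.
3. **Adding $\delta$ to control positions.** Conditionally on such a test, we can add $w\delta$ to the control positions, for any fixed integer vector $w$. Add $we$, conditionally apply $e\mathrel{-}=\delta$, subtract $we$, and conditionally apply $e\mathrel{+}=\delta$. The test has the same sign both times.

**Programs.** A *reversible program* has an integer state $x$, which includes a line number, and finitely many instructions. Each instruction adds a fixed vector to $x$. Along the execution, the instruction used in a step must be determined by the signs of finitely many integer affine forms of the old state. It must be determined in the same way by the new state.

Each instruction also carries two data maps $\mathrm{Pre},\mathrm{Post}\in\mathcal G$ and a vector $w$. One circuit performs one step, as follows.

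1. Write the signs for the old state into work counters, use them to raise a flag counter for the chosen instruction, and clear the work counters. Operation 1 suffices, since a conjunction of bits is a threshold test.
2. Apply each $\mathrm{Pre}$ conditionally on its flag. Then pass through the rotor.
3. Apply each $\mathrm{Post}$, each addition of $w\delta$, and each update of $x$, in this order and conditionally on the flags.
4. Clear the flag by the procedure of step 1, using the signs for the new state.

We place this circuit along one lap of the clock, so that **each lap performs one step of the program.**

The loop "repeat $m$: $P$" is reversible, where $m$ is a counter. It has its own counter $i$, initially zero, and two lines of its own. At the *head*, if $i<m$ it increments $i$ and enters $P$, which returns to the head. If $i=m$ it moves to the *tail*, which decrements $i$ to zero and then exits. The head was reached from outside exactly when $i=0$, and the tail was reached from the head exactly when $i=m$. Nesting such loops repeats $P$ any fixed power of $m$ times.

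## D The Program

### D.1 Definition

The data registers are $\delta,\rho,d_1,\dots,d_k,K,u,e$. We write $d=d_k$. The program runs in stages $m=m_0,m_0+1,\dots$, and we set $N=m^k$. From now on implied constants depend only on $k$, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $m_0\le m$.

Every instruction other than Run parks the rotor. Its $\mathrm{Pre}$ is $K\mathrel{-}=\delta$ followed by $S[-u\delta]$. Its $\mathrm{Post}$ undoes this and then applies the stated operation, if there is one. The operation Flip negates $\rho$ and $p_\rho$.

To define Run, let $Q\in\mathcal G$ first apply $\rho\mathrel{+}=2\delta$ and $K\mathrel{+}=8d+\delta$. It then turns $(\rho,p_\rho)$ into $(p_\rho,-\rho)$ and exchanges this register with $(u,v)$. The instruction Run has

$$\mathrm{Pre}=E_-^{-1}\circ Q\circ S[4d\rho],\qquad\mathrm{Post}=\mathrm{Flip}\circ S[4d\rho]\circ Q^{-1}\circ E_+^{-1},$$

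and is scheduled to make $N$ turns of the rotor. The program is as follows.

```
Mult_1(y):      repeat m: {d_1 += y}
Mult_(i+1)(y):  repeat m: {d_(i+1) -= d_i};  Mult_i(y);
                repeat m: {d_(i+1) += d_i};  Mult_i(-y)
Undo(c, y):     repeat m: {S[-c d y]};  Mult_k(y);
                repeat m: {S[c d y]};   Mult_k(-y)
Cycle:          Mult_k(δ);  2m consecutive Runs;  Mult_k(-δ);
                Undo(4, ρ);  Undo(16, δ);  Flip
Stage m:        repeat m^(3k+14): { repeat m^3: {Cycle; Cycle};  δ += 1 };
                repeat m^(k+1): {Grow};
                m += 1
```

The $2m$ Runs come from a loop in which both the incrementing head step and the one-step body carry Run. They therefore occupy consecutive laps, and we call them a *batch*.

The routine Grow enlarges the unit. Its first instruction adds $\delta$ to $\zeta$ and to its own flag, and adds $\delta$ times its line number to the line counter. A loop over $i=1,\dots,m$ then adds $\delta$ to $q_c$ whenever $x_c\ge i$, for the stage counter and for every enclosing loop counter. In frame coordinates the net effect is exactly the map $\Gamma:\zeta\mathrel{+}=\delta$.

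### D.2 The reference orbit

Start with $\delta=m_0^{3k+15}$, $\zeta=m_0^{4k+17}$, and all other frame coordinates zero. The *reference orbit* is obtained by applying the mean maps.

**Lemma 8 (Cancellation).** *The mean map of two consecutive Cycles is the identity in frame coordinates.*

*Proof.* By induction, $\mathrm{Mult}_i(y)$ is $d_i\mathrel{+}=m^iy$, whatever the other registers contain. Hence $\mathrm{Undo}(c,y)=S[cmNy^2]$.

Put $\bar\rho=\rho+2N$. By (4), one Run acts as

$$\begin{aligned}\bar\rho&\mapsto-\bar\rho,&p_\rho&\mapsto-\big(p_\rho+8d-4N(\bar\rho+2\delta)\big),\\ p_d&\mapsto p_d+8\bar\rho,&p_\delta&\mapsto p_\delta-8N(\bar\rho+2\delta),\end{aligned}\tag{9}$$

and fixes the other coordinates. Two Runs therefore give $S[-4N\rho^2-16N\delta^2-16N^2\rho]$. This shear does not involve $d$, so conjugation by $\mathrm{Mult}_k(\delta)$ leaves it unchanged.

The two calls to Undo remove the quadratic terms of the batch. A Cycle thus sends $(\rho,p_\rho)$ to $(-\rho,\,16mN^2-p_\rho)$ and fixes everything else. This map is an involution. ∎

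**Lemma 9 (Sensitivity).** *With the schedule of gates fixed, each coordinate at a gate boundary in stage $m$ is an affine function of the earlier delays, with deterministic coefficients of size $O(m^{k+4})$.*

*Proof.* In frame coordinates, give weight $i$ to $d_i$, weight 0 to the other data positions, and weight $k+1$ to the control positions. Give each momentum the weight $k+1$ minus that of its position. We use the norm $\|z\|_m=\max_i|z_i|\,m^{-\mathrm{weight}(i)}$.

The linear parts of the following maps and of their inverses have operator norm $O(1)$, in any stage up to $m$:

- up to $m$ repetitions of one instruction of Mult or Undo;
- up to $2m$ Runs, by (9) and the formula for two Runs;
- Flip, and any initial segment of Grow.

An initial segment of a double Cycle is a product of boundedly many such maps. By Lemma 8, the linear map between two lap boundaries has the form $P_2\Gamma^gP_1^{-1}$. Here $P_1$ and $P_2$ are initial segments of a double Cycle or of a Grow, and $g\le m^{k+2}$. Its norm is therefore $O(m)$.

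The part of a lap on either side of the rotor applies one of finitely many invertible matrices. So a delay outside the rotor is equivalent to an $O(1)$ perturbation at the lap boundary on its side, and this perturbation has size $O(m)$ in frame coordinates. By Lemma 5, a delay inside the rotor changes $p_\rho$ and $p_\delta$ by $O(N)$ and the other coordinates by $O(1)$, which has norm $O(1)$.

Each delay thus contributes norm $O(m^2)$ at later lap boundaries. Removing the weights costs a factor $m^{k+1}$, leaving the frame costs $O(m)$, and moving to a gate boundary costs $O(1)$. ∎

**Lemma 10 (Sizes).** *On the reference orbit in stage $m$,*

$$\delta\asymp m^{3k+15},\qquad\zeta\asymp m^{4k+17},$$

*the data coordinates are $O(m^{4k+16})$, and all coordinates, also inside the circuit, are $O(m^{4k+18})$. For large $m_0$ the circuit executes the program, and every kink argument has magnitude $\Omega(\zeta)$. The rotor satisfies (6) in each Run and (7) otherwise. Here $\delta$, $\zeta$ and the data are read at lap boundaries.*

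*Proof.* We use induction on the laps. Between double Cycles and Grows, the only nonzero frame coordinates are $\delta$ and $\zeta$. Summing their increments gives their orders.

Inside a double Cycle, the operator bounds above show that the data have norm $O(\delta+mN)=O(\delta)$, and hence size $O(m^{k+1}\delta)$. Inside Grow, $q_c-x_c\zeta=O(m\delta)$. Both are $o(\zeta)$, so the state encodes $x$ and Appendix C applies. The counters have size $O(m\zeta)$.

At lap boundaries $K=u=v=0$, which gives (7). During a batch we have $d=N\delta$ and $\rho=O(N)$, and (9) gives $p_\rho=O(mN^2)$. So, up to errors $O(mN^2)=o(\delta)$, the rotor sees

$$K=(8N+1)\delta,\qquad u=4N\delta,\qquad u'=-4N\delta,\qquad r=r'=2\delta.$$

This gives (6). ∎

A Cycle takes $O(m)$ laps, and stage $m$ contains $4m^{3k+18}$ Runs. Through the end of stage $m$ there are therefore

$$O(m^{3k+19})\text{ laps}\qquad\text{and}\qquad O(m^{4k+19})\text{ switches}.\tag{10}$$

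## E Proof of Proposition 3

The game built so far depends only on $k$. We call its actions *main* actions. We take $m_0$ large in terms of $k,\eta_1,\eta_2,\varepsilon$, and set $\tau_*=2m_0^{4k+19}$. In stage $m$ we use the window $W=\lceil\log^2m\rceil$.

**The opening.** Let $L=1+\max|A_{ab}|$. Give each player one *loading action* for each main action of the opponent, and one neutral loading action. A main action earns $L$ against any loading action, plus $1/2$ against the one associated with it. Two loading actions earn zero against each other.

The required initial scores (2) lie in $\frac12\mathbb Z$. So some sequence of $T_0\ge m_0$ rounds of loading actions establishes them, up to a constant for each player. After $t$ further rounds of main actions, every loading action trails by at least $T_0+t$.

**The guided process.** After the opening, perform as guided switches all the switches scheduled by the reference orbit. Stop if a scheduled window would begin before its predecessor has ended, except for the two windows of one linear gate. In that case set all remaining delays to $1/2$.

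By Lemma 4, the variables $\theta-1/2$ that affect the registers are martingale differences bounded by $W+2$. Call a realization *good* if, in every stage $m$:

- the affine functions of Lemma 9 are within $m^{3k+14}$ of their reference values;
- every Run has $|r'-r-4N|\le N^{2/3}$.

By Azuma's inequality, Lemma 9 and (10), each condition of the first kind fails with probability at most

$$2\exp\left(-\frac{c\,m^{6k+28}}{m^{2k+8}\,m^{4k+19}\,W^2}\right)=2e^{-cm/W^2}.$$

By Lemma 5, each condition of the second kind fails with probability at most $2e^{-cN^{1/3}/W^2}$. Each stage has polynomially many conditions. Hence the probability of a good realization tends to 1 as $m_0\to\infty$.

**The clock on a good realization.** By (3) and (5), the clock delay is $N+O(N^{2/3}+W)$ at a Run and $O(W)$ elsewhere. We insert these delays into Lemma 6.

The Runs of a batch are $n$ sites apart, and $\omega^n\ne1$. So the oscillating terms of a complete or partial batch form geometric sums of total size $O(N)$. There are $O(m^{3k+18})$ batches through stage $m$. Using (10) for the error terms, we obtain in stage $m$

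$$\tau_j=\tau_*+\gamma\sum_{\text{earlier Runs}}N+o(m^{4k+19})\asymp m^{4k+19}.\tag{11}$$

In particular, durations in consecutive laps agree up to a factor $1+o(1)$. Write $\tau$ for their common scale.

**Excluded actions trail.** We argue by induction over the switches of a good realization. By Lemma 10, all register terms in (2) and all gate durations are $o(\tau)$.

A fractional action at site $j$ has weight at least $1/4$ on both $j-2$ and $j$. By Lemma 6, it trails by $\Omega(\tau)$ except near that site. The twin trails by $\Omega(\tau)$ except near the two phases adjacent to the rotor. In and near those phases, but outside the run, $v$ equals its entry or exit value, so the twin trails by $\Omega(\delta)$.

The register errors are $o(\delta)$. Hence all kink arguments keep their signs and have magnitude $\Omega(\zeta)$, and (6) or (7) holds as scheduled.

The analysis of Appendix A therefore applies at every site. The process never stops, and every main action that it excludes trails its owner's best action by at least $W$.

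**Returning to Hedge.** In each round, the guided law is Hedge's law conditioned on the allowed actions. Let $\eta=\min(\eta_1,\eta_2)$. By (10) and (11), stage $m$ ends by round

$$T_0+O(m^{7k+38}).\tag{12}$$

Along a good realization, the probabilities that Hedge assigns to excluded actions therefore sum to at most

$$\varepsilon_0=O\Big(\sum_{m\ge m_0}m^{7k+38}e^{-\eta\log^2m}+\sum_{t\ge0}e^{-\eta(m_0+t)}\Big),$$

which tends to zero as $m_0\to\infty$.

Each finite prefix of a good realization thus has probability under Hedge at least $1-\varepsilon_0$ times its guided probability. We sum over prefixes of a given length and let the length tend to infinity. For large $m_0$, with probability at least $1-\varepsilon$, every prefix of Hedge's trajectory is a prefix of a good realization.

**Counting.** Each turn of the rotor gives each player two contested rounds, namely the rounds nearest to the zeros of $U$ for the row player and of $v$ for the column player.

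Suppose that round $T$ lies in stage $m\ge2m_0$. The completed stages contain

$$\sum_{m_0\le l<m}4\,l^{3k+18}\,l^k=\Omega(m^{4k+19})$$

turns. By (12), $m=\Omega(T^{1/(7k+38)})$ for all large $T$. Each player therefore has $\Omega(T^\alpha)$ contested rounds before time $T$. ∎
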